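# Complexity of Accelerated Gradient Projection for Optimal Routing: Nearly Tight Bounds in Accuracy and Link Utilization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsai, Antonio, and Huang showed that gradient projection solves the path-formulated optimal routing problem to relative accuracy ε in $O(\varepsilon^{-2}h_{\min}N_{\max})$ iterations, where $h_{\min}$ is the network diameter and $N_{\max}$ is the largest number of paths on a link. We give a modified, accelerated algorithm with the same pattern of communication. If the admissible paths are listed explicitly and the optimal flows respect the capacities, it needs $O((1-\rho_{\max})^{-1}\varepsilon^{-1/2}\Lambda^{11})$ iterations. Here $\rho_{\max}$ is the utilization beyond which the M/M/1 cost is continued quadratically, and Λ is logarithmic in the problem size, the range of the data, $1/(1-\rho_{\max})$, and $1/\varepsilon$. For $\rho_{\max}\ge 7/8$ and $\varepsilon\le1/144$, every algorithm with this pattern of communication needs $\Omega((1-\rho_{\max})^{-1}\varepsilon^{-1/2})$ iterations. The logarithms can be removed when $\rho_{\max}$ and the number of paths per origin–destination pair are fixed. A one-source-at-a-time version admits all paths of the network, at the price of one convex-cost flow problem per iteration.**

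***Index Terms*—Acceleration, algorithm complexity, distributed algorithms, lower bounds, routing.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| OD, GP | Origin–destination; gradient projection. |
| AAA, OSA | All-at-a-time; one-source-at-a-time. |
| $X$ | Set of routings that meet the demands. |
| $\beta$ | Upper bound on the optimal link utilizations. |
| $\kappa$ | Load parameter $\beta/(1-\rho_{\max})$. |
| $S=2^\Lambda$ | Size parameter, see (2). |
| $H$, $F$ | Normalized link cost and total cost. |
| $\rho_e$, $s_e$ | Normalized sum and $\ell_q$ norm of the path flows on link $e$. |

## I. INTRODUCTION

Each iteration of a distributed routing algorithm costs a round of control messages between sources and links. It is therefore important to know how the number of iterations must grow with the size of the network, its load, and the required accuracy. We determine this growth up to logarithmic factors for minimum-delay routing over given lists of paths.

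Tsai, Antonio, and Huang [1, Theorem 1] proved that the GP algorithm of Bertsekas [2] reaches relative accuracy ε in $O(\varepsilon^{-2}h_{\min}N_{\max})$ iterations. They assume that capacities, demands, and the number of active paths per OD pair are $\Theta(1)$, and they leave the dependence on the load in the constant.

General convex optimization improves the dependence on ε. With a Hessian estimate as in [1], taken over the admissible paths, the accelerated projected gradient method [4] needs $O((h_{\min}N_{\max}/\varepsilon)^{1/2})$ iterations. Accelerated exponential weights [5] has the same order in ε, with a constant that is polynomial in the path length, the number of OD pairs, and the largest second derivative. Linear convergence of GP is also known [3], at a rate that depends on the instance.

Bounds with only a weak dependence on size have mainly been obtained for linear programs [6], [7]. For concurrent flow, Awerbuch and Khandekar [8] give a distributed bound that is linear in the path length. Chen, Graur, and Sidford [10], extending Sherman [9], obtain a $1/\varepsilon$ dependence by updating commodities sequentially. Diakonikolas and Kornowski [11] obtain a $1/\varepsilon$ dependence in parallel for pure packing and covering programs. An $\varepsilon^{-1/2}$ bound in relative accuracy is known for nonnegative least squares with nonnegative data, by sequential coordinate updates [12]. None of these results treats the delay objective under demand constraints.

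Our main result is an AAA algorithm that needs $O(\kappa\varepsilon^{-1/2}\Lambda^{11})$ iterations. When the optimal flows respect the capacities, $\kappa=1/(1-\rho_{\max})$. Under the assumptions of [1], with polynomially many listed paths in a network of $n$ nodes, the bound is
$$O\big(\varepsilon^{-1/2}\log^{11}(n/\varepsilon)\big).$$
The result differs from the routing bounds above in two respects. It contains no power of the diameter, the path length, or the link sharing. Its dependence on load and accuracy is also jointly optimal, up to logarithms, among algorithms that communicate as GP does. The bound concerns a modified algorithm, and we do not claim it for the original update of [2].

Several ingredients are borrowed. Weighting a regularizer by link prices is due to Sherman [9]. Mixed norms, a high power that limits congestion, and the solution of such problems through residual problems come from [10], [13]. According to [11, Sec. 1.4], work concurrent with that paper solves related residual problems in parallel for packing programs. Our outer loop is a predictor–corrector scheme in the manner of dual extrapolation [14], and multiplicative growth under rising prices goes back to [6], [7]. The two main steps specific to this paper are a parallel sweep that handles the demand constraints through a median of their multipliers (Lemma 3), and a shifted-load potential that gives the rate $\kappa\varepsilon^{-1/2}$ (Lemma 5).

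As for the objective, we use the quadratically continued M/M/1 cost of [1]. One more logarithmic factor gives the same guarantee for the exact M/M/1 cost, with all flows strictly below capacity, provided that a bound on the optimal utilization is known.

Section II defines the problem and the algorithm. Section III gives the computation model and the upper bounds, which are proved in Section IV. Section V treats the OSA policy, Section VI proves the lower bound, and Section VII concludes. Lemma 1 is proved in the Appendix.

## II. OPTIMAL ROUTING PROBLEM AND THE ACCELERATED PROJECTION ALGORITHM

Consider a directed network with $n$ nodes, link set $\mathcal L$, and capacities $C_e>0$. Each OD pair $w\in W$ has a demand $r_w>0$ and a list $P_w$ of simple paths. Put $P=\bigcup_wP_w$ and
$$X=\Big\{x\ge0:\ \sum_{p\in P_w}x_p=r_w\ \ \forall w\in W\Big\},\qquad f_e(x)=\sum_{p\ni e}x_p .$$
Let $Q(t)=t/(1-t)$ for $0\le t<1$, and $Q(t)=\infty$ for $t\ge1$. Let $\tilde Q$ equal $Q$ on $[0,\rho_{\max}]$, and the second-order Taylor polynomial of $Q$ at $\rho_{\max}$ beyond that point. The problem of [1] is to minimize
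$$D(x)=\sum_{e\in\mathcal L}\tilde Q(f_e(x)/C_e),\qquad x\in X. \tag{1}$$
Write $D^*$ for the minimum. We suppose that a number $\beta\ge1$ is known such that some optimal routing $x^*$ satisfies
$$f_e(x^*)\le\beta C_e\qquad\forall e\in\mathcal L. \tag{A}$$

To normalize the problem, set
$$\kappa=\frac{\beta}{1-\rho_{\max}},\qquad a_e=\frac1{\beta C_e},\qquad \rho_e(x)=a_ef_e(x).$$
Let $H(t)=\tilde Q(\beta t)/\beta$ for $t\ge0$, and $H(t)=t$ for $t\le0$. Then $F(x)=\sum_eH(\rho_e(x))$ equals $D(x)/\beta$. We write $F^*=F(x^*)$.

Fix $0<\varepsilon\le1$. Choose an integer $\Lambda\ge10$ such that $S=2^\Lambda$ satisfies
$$S\ge\max\{|\mathcal L|,\ |P|,\ \kappa,\ 1/\varepsilon,\ a_er_w,\ 1/(a_er_w)\}\qquad\forall e,w. \tag{2}$$
Since $Q''/Q'=2/(1-t)$ and $H''\le2\kappa^3$, the function $H$ has a Lipschitz derivative and
$$H(t)=t\ \ (t\le0),\qquad 0\le H''\le\min\{2\kappa H',\,2S^3\}. \tag{3}$$
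Inequalities for second derivatives are understood almost everywhere.

The algorithm uses the parameters
$$q=1+\frac1\Lambda,\quad \mu=12\Lambda,\quad M=3\mu^2,\quad \tau=\frac{\sqrt\varepsilon}{800\kappa\Lambda},\quad \eta=\frac{\varepsilon}{1600\kappa\Lambda}.$$
In addition to its load, each link measures the seminorm
$$s_e(z)=a_e\Big(\sum_{p\ni e}|z_p|^q\Big)^{1/q}.$$
For a reference routing $x\in X$, define $\omega_e=H'(\rho_e(x))$ and
$$\Pi_e(s)=H(\rho_e(x))-H(\rho_e(x)-\eta s^2)+\eta s^\mu,\qquad \bar\Pi_e(s)=\eta(\omega_es^2+s^\mu).$$
Given link prices $y\ge0$, the quadratic projection problem of GP is replaced by the minimization of
$$\Psi_{x,y}(z)=\sum_e\big[y_e\rho_e(z)+\Pi_e(s_e(z))\big],\qquad z\in X. \tag{4}$$
This problem couples the OD pairs. We solve it by repeating the following procedure.

**A sweep from $z\in X$.** With $s=s_e(z)$, link $e$ forms
$$\lambda_e=\frac{\Pi_e'(s)}{qs^{q-1}},\qquad B_e(d)=\bar\Pi_e(s+d)-\bar\Pi_e(s)-\bar\Pi_e'(s)d\quad(d\ge0),$$
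where $\lambda_e=0$ if $s=0$. The gain from changing the flow of path $p$ by $d\ge-z_p$ is the concave function
$$v_p(d)=-d\sum_{e\in p}a_ey_e-\big[(z_p+d)^q-z_p^q\big]\sum_{e\in p}a_e^q\lambda_e .$$
Each path $p\in P_w$ receives a window $u_p^1=S^{-17}r_w$. For $j=1,\dots,M$, perform these steps.

1. Each path collects the price $\pi_p^j=\sum_{e\in p}a_eB_e'(\rho_e(u^j))$.
2. All OD pairs simultaneously choose $(\Delta_p^j)_{p\in P_w}$ to solve
$$\max\Big\{\sum_{p\in P_w}\big[v_p(\Delta_p)-\pi_p^j|\Delta_p|\big]:\ \sum_{p\in P_w}\Delta_p=0,\ \ \Delta_p\ge-z_p,\ \ |\Delta_p|\le u_p^j\Big\}. \tag{5}$$
3. The windows become $u^{j+1}=u^j+|\Delta^j|/\mu$, where $|\cdot|$ acts on each coordinate.

The sweep returns $z^+=z+M^{-1}\sum_j\Delta^j\in X$.

The procedure $\mathrm{Solve}(x,y)$ performs $I=1728\mu^7$ sweeps for (4), starting from the output of the previous call. The very first call starts from the initial routing and performs $\mu I$ sweeps.

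**The accelerated algorithm.** Start with any $x\in X$ and with $\bar y=0$. Repeat the following stage $J=\lceil13\Lambda/\tau\rceil$ times, and return the final $x$:
$$\begin{aligned}
z&=\mathrm{Solve}(x,\bar y),\\
\hat\rho_e&=(1-\tau)\rho_e(x)+\tau\rho_e(z)-\eta s_e(z)^2,\qquad y_e=H'(\hat\rho_e),\\
\tilde z&=\mathrm{Solve}\big(x,\ \bar y+\tfrac{\tau}{1-\tau}y\big),\\
x^+&=(1-\tau)x+\tau\tilde z,\qquad \bar y^+=(1-\tau)\bar y+\tau y .
\end{aligned} \tag{6}$$

## III. COMPUTATION MODEL AND COMPLEXITY RESULT

In one *local iteration*, every OD pair sends a message to the links on its listed paths, and every link replies. The network, the path lists, and the parameters are common knowledge. The demand $r_w$ is initially known only to $w$. The AAA version of GP, with a fixed stepsize and Hessian-diagonal scaling, is local in this sense.

The algorithm above is also local. In each iteration, a link needs $O(1)$ sums over its paths, and a path needs $O(1)$ sums over its links. Problem (5) reduces to a scalar search for the multiplier of its equality constraint. We treat this computation as exact.

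Condition (A) holds with $\beta=1$ when the optimal flows respect the capacities. The bounded-derivative hypothesis of [1, (13)] gives it with $\beta=O(1)$. We need no bound on the number of active paths and no assumption on the initial routing.

At most $S$ paths use a link, and $S^{1-1/q}\le2$. Hölder's inequality therefore gives
$$s_e(\Delta)\le\rho_e(|\Delta|)\le2s_e(\Delta). \tag{7}$$
For $x\in X$ and $t\le S^2$, (2) and (3) give
$$\rho_e(x)\le S^2,\qquad 1\le H'(t)\le3S^5,\qquad S^{-1}\le\sum_e\rho_e(x)\le F(x)\le S^9. \tag{8}$$
Integrating (3), we obtain
$$H'(t')\le\exp(2\kappa|t'-t|)H'(t),\qquad H'(t)\le1+2\kappa H(t)\ \ (t\ge0). \tag{9}$$
We also use $\mu\le S$, $\ S^{-4}\le\eta\le\tau/2$, $\ \kappa\tau\le1/8000$, and $2\le(1+1/\mu)^\mu\le3$ without further comment.

The first lemma collects the properties of the link penalty. Put $\chi_e(s)=\omega_e+\mu s^{\mu-2}$.

*Lemma 1:* For every reference routing $x\in X$ and all $s\ge0$:

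- (a) $\eta s^\mu\le\Pi_e(s)\le\bar\Pi_e(s)$ and $\Pi_e''(s)\le\bar\Pi_e''(s)\le\eta\mu\chi_e(s)$.
- (b) $\Pi_e'(s)\ge\eta s\chi_e(s)/2$, and $L\mapsto\Pi_e(L^{1/q})$ is convex.
- (c) If $z_\sigma=z+\sigma\Delta$ is nonnegative for $0\le\sigma\le1$, then
$$\frac{d^2}{d\sigma^2}\Pi_e(s_e(z_\sigma))\ge\frac{\eta}{2\Lambda}\,\chi_e(s_e(z_\sigma))\,s_e(\Delta)^2 .$$

Our main result is the following.

*Theorem 1:* Under (A) and (2), algorithm (6) returns $x\in X$ with $D(x)\le(1+\varepsilon)D^*$ after $O(\kappa\varepsilon^{-1/2}\Lambda^{11})$ local iterations.

*Corollary 1:* Suppose that the exact cost $\sum_eQ(f_e/C_e)$ has a minimizer on $X$ with all utilizations at most $1-\delta$, for a known $0<\delta\le1/2$. Choose Λ by (2), with $\beta=1$ and with $(16/\delta)^2$ in place of κ. Then $O(\delta^{-1}\varepsilon^{-1/2}\Lambda^{12})$ local iterations produce a routing whose exact cost is within a factor $1+\varepsilon$ of optimal and whose utilizations are all below $1-\delta/2$.

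For short path lists and a fixed load, a much simpler method removes the logarithms.

*Theorem 2:* Assume (A) and $|P_w|\le K$ for all $w$. Then GP with momentum and the diagonal scaling (20) reaches cost at most $(1+\varepsilon)D^*$ in $4\kappa^3\sqrt{K/\varepsilon}+O(1)$ local iterations.

## IV. PROOF OF THE COMPLEXITY FOR THE AAA POLICY

Lemmas 2–4 show that Solve is accurate, and Lemma 5 analyzes a stage.

For Lemmas 2 and 3, fix $x,z\in X$ and prices $0\le y_e\le S^6$. Write $\Psi=\Psi_{x,y}$ and let $z^\circ$ minimize Ψ on $X$. Put
$$G=\Psi(z)-\Psi(z^\circ),\qquad \Delta^\circ=z^\circ-z,\qquad \|\Delta\|^2=\frac{\eta}{4\Lambda}\sum_e\omega_es_e(\Delta)^2 .$$
Let $v(\Delta)=\sum_pv_p(\Delta_p)$ and $B(U)=\sum_eB_e(U_e)$. Each $B_e$ is a polynomial with nonnegative coefficients whose terms have degrees between 2 and μ. Hence, for $d\ge0$ and $0\le\theta\le1$,
$$\begin{gathered}
B_e(\theta d)\le\theta^2B_e(d),\qquad dB_e'(d)\le\mu B_e(d),\\
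B_e\big((1+\tfrac1\mu)d\big)\le3B_e(d),\qquad B_e'\big((1+\tfrac1\mu)d\big)\le3B_e'(d).
\end{gathered} \tag{10}$$

*Lemma 2:*

- (a) $\Psi(z^\circ)\le S^8-1$. If $G\le1$, then $s_e(z)\le2$ for all $e$.
- (b) $G\ge\|\Delta^\circ\|^2$.
- (c) If $z+\Delta\in X$, then $\Psi(z)-\Psi(z+\Delta)\ge v(\Delta)-B(\rho(|\Delta|))$.
- (d) If $0<\theta\le1/(6\mu)$, then $v(\theta\Delta^\circ)\ge\theta G$ and $B(\theta\rho(|\Delta^\circ|))\le6\mu^4\theta^2G$.

*Proof:* (a) By (A) and (7), $s_e(x^*)\le\rho_e(x^*)\le1$. Thus
$$\Psi(z^\circ)\le\Psi(x^*)\le S(S^6+3S^5+1)\le S^8-1.$$
If $G\le1$, then $\eta s_e(z)^\mu\le\Psi(z)\le S^8$, so $s_e(z)^\mu\le S^{12}=2^\mu$.

(b) Let $z_\sigma=(1-\sigma)z^\circ+\sigma z$. The derivative of $\Psi(z_\sigma)$ at $\sigma=0$ is nonnegative. Taylor's formula and Lemma 1(c) give
$$G\ge\frac{\eta}{2\Lambda}\sum_es_e(\Delta^\circ)^2\int_0^1(1-\sigma)\chi_e(s_e(z_\sigma))\,d\sigma. \tag{11}$$
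Now use $\chi_e\ge\omega_e$.

(c) Put $s=s_e(z)$ and $s'=s_e(z+\Delta)$. Since $\Pi_e''\le\bar\Pi_e''$ and $\bar\Pi_e''$ is increasing,
$$\Pi_e(s')-\Pi_e(s)\le\Pi_e'(s)(s'-s)+B_e(|s'-s|).$$
Convexity of $s^q$ gives $\Pi_e'(s)(s'-s)\le\lambda_e(s'^q-s^q)$. Also, $|s'-s|\le s_e(\Delta)\le\rho_e(|\Delta|)$. Summing over the links proves the claim.

(d) Lemma 1(b) gives $\Pi_e(s')-\Pi_e(s)\ge\lambda_e(s'^q-s^q)$, and so $v(\Delta^\circ)\ge G$. The first claim follows because $v$ is concave and $v(0)=0$.

For the second claim, let $\bar s_e=\max\{s_e(z),s_e(z^\circ)/2\}$. Since flows are nonnegative,
$$s_e(z_\sigma)\ge\max\{\sigma s_e(z),\,(1-\sigma)s_e(z^\circ)\}.$$
Restrict the integral in (11) to $[1-1/\mu,1]$ if $\bar s_e=s_e(z)$, and to $[0,1/2]$ otherwise. As $(1-1/\mu)^{\mu-2}\ge1/3$, the integral is at least $\chi_e(\bar s_e)/(6\mu^2)$ in both cases. Therefore
$$G\ge\eta\mu^{-3}\sum_e\chi_e(\bar s_e)s_e(\Delta^\circ)^2 .$$
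Let $d_e=\rho_e(|\Delta^\circ|)$. Then $d_e\le2s_e(\Delta^\circ)\le6\bar s_e$, so $s_e(z)+\theta d_e\le(1+1/\mu)\bar s_e$. By Lemma 1(a),
$$B_e(\theta d_e)\le\tfrac12\eta\mu\cdot3\chi_e(\bar s_e)\cdot4\theta^2s_e(\Delta^\circ)^2 .$$
Sum over $e$ and compare with the preceding lower bound on $G$. **Q.E.D.**

The windows prevent many OD pairs from moving onto one link at once. The next lemma shows that a sweep nevertheless competes with every feasible step, including steps that the windows exclude.

*Lemma 3:* For every Δ with $z+\Delta\in X$, the output of a sweep satisfies
$$\Psi(z)-\Psi(z^+)\ge\frac1{6M}\Big[v(\Delta)-B(\rho(|\Delta|))-2\mu B(\rho(u^1))\Big].$$

*Proof:* Write $U^j=\rho(u^j)$ and $U=U^{M+1}$. Let $V\ge0$ be the sum of the optimal values of (5) over all OD pairs and all $j$.

We first bound the decrease from below. Since $U^{j+1}\le(1+1/\mu)U^j$, convexity and (10) give
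$$\sum_p\pi_p^j|\Delta_p^j|=\mu\sum_eB_e'(U_e^j)(U_e^{j+1}-U_e^j)\ge\frac\mu3\big[B(U^{j+1})-B(U^j)\big].$$
Consequently, $\sum_jv(\Delta^j)\ge V+\frac\mu3[B(U)-B(U^1)]$. Moreover, $\rho(|z^+-z|)\le(\mu/M)U$. Apply Lemma 2(c), the concavity of $v$, and (10). Since $\mu^2/M\le\mu/6$, we obtain
$$M[\Psi(z)-\Psi(z^+)]\ge V+\frac\mu6B(U)-\frac\mu3B(U^1). \tag{12}$$

We next bound $v(\Delta)$ from above. Fix an OD pair $w$. The constraints of (5) are polyhedral, so its equality constraint has a multiplier $\nu^j$. For each $p\in P_w$, the number $\Delta_p^j$ then maximizes
$$\phi_p^j(d)=v_p(d)+\nu^jd-\pi_p^j|d|$$
subject to $d\ge-z_p$ and $|d|\le u_p^j$. Denote the maximum by $V_p^j$. It is nonnegative, and $\sum_{p\in P_w}V_p^j$ is the optimal value of (5).

Call $p$ *tight* at step $j$ if $|\Delta_p^j|=u_p^j$. If $p$ is not tight, concavity shows that $\Delta_p^j$ maximizes $\phi_p^j$ on all of $[-z_p,\infty)$. A tight step multiplies the window by $1+1/\mu$, and it can occur only while $u_p^j\le r_w$. Hence each path is tight at most $17\Lambda\mu+1<M/2$ times.

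Let ν be a median of $\nu^1,\dots,\nu^M$. Let $\pi_p=\sum_{e\in p}a_eB_e'(U_e)$, which is at least every $\pi_p^j$. If $\Delta_p\ge0$, choose a step $j$ at which $p$ is not tight and $\nu^j\ge\nu$. If $\Delta_p<0$, choose one at which $p$ is not tight and $\nu^j\le\nu$. Such a step exists because each inequality holds for at least $M/2$ steps. In either case,
$$v_p(\Delta_p)+\nu\Delta_p-\pi_p|\Delta_p|\le\phi_p^j(\Delta_p)\le V_p^j\le\sum_{i=1}^MV_p^i .$$
Sum over $p\in P_w$. The terms with ν cancel, although the chosen step may differ from path to path. Summing also over $w$ gives, with $d=\rho(|\Delta|)$,
$$v(\Delta)\le V+\sum_eB_e'(U_e)d_e\le V+B(d)+\mu B(U). \tag{13}$$
The last step uses the convexity bound $B_e'(U_e)d_e\le B_e(d_e)+U_eB_e'(U_e)$ and (10). Inequalities (12) and (13) prove the lemma. **Q.E.D.**

*Lemma 4:* Every call of Solve in (6) returns a point whose value in (4) is within $\zeta=S^{-8}$ of the minimum. This point satisfies $s_e\le2$ and $\rho_e\le4$ on every link.

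*Proof:* By (8), all prices passed to Solve lie in $[0,S^6]$. Consider one sweep, and let $G^+$ be the gap after it. Apply Lemma 3 to $\Delta=\theta\Delta^\circ$ with $\theta=1/(12\mu^4)$. By Lemma 2(d),
$$G^+\le G-2c\big[G-48\mu^5B(\rho(u^1))\big],\qquad c=\frac1{864\mu^6}.$$
We have $\rho_e(u^1)\le S^{-15}\le1/\mu$. For $s=s_e(z)$,
$$\chi_e(s+1/\mu)\le3S^5+3\mu(1+s^\mu)\le S^6(1+s^\mu).$$
Lemmas 1(a) and 2(a) now give
$$B(\rho(u^1))\le\tfrac12S^{-23}\sum_e\eta\big(1+s_e(z)^\mu\big)\le\tfrac12S^{-23}(S+\Psi(z))\le S^{-15}(1+G).$$
Since $48\mu^5\le S^6$, it follows that
$$G^+\le(1-c)G+2cS^{-9}. \tag{14}$$

As $cI=24\Lambda$, a run of $I$ sweeps leaves a gap of at most $S^{-24}G+2S^{-9}$, and a run of $\mu I$ sweeps leaves at most $S^{-24\mu}G+2S^{-9}$. The first call starts with $s_e\le S^2$, so $G\le\Psi(z)\le S^{3\mu}$. Its final gap is therefore at most ζ, and Lemma 2(a) gives $s_e\le2$.

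By induction, every later call starts with $s_e\le2$, and hence with $G\le\Psi(z)\le S^{14}$. The same conclusions follow. The bound on $\rho_e$ comes from (7). **Q.E.D.**

We now turn to the stages. Let $T_e(t)=H(\hat\rho_e)+y_e(t-\hat\rho_e)$ be the tangent to $H$ used in a stage. Define an affine function ℓ, initially zero, by
$$\ell^+(z')=(1-\tau)\ell(z')+\tau\sum_eT_e(\rho_e(z')).$$
At every stage, $\ell\le F$ on $X$, and the linear part of ℓ is $\sum_e\bar y_e\rho_e$. The potential is the minimum $\Gamma^*$ over $X$ of
$$\Gamma(z')=\ell(z')-\sum_eH\big(\rho_e(x)-\eta s_e(z')^2\big)+\eta\sum_es_e(z')^\mu. \tag{15}$$
Equivalently, $\Gamma(z')=\ell(z')-F(x)+\sum_e\Pi_e(s_e(z'))$. Thus Γ differs from $\Psi_{x,\bar y}$ by a constant.

*Lemma 5:* Each stage satisfies $(\Gamma^+)^*\ge(1-\tau)\Gamma^*-3\zeta$.

*Proof:* Let $z'$ minimize $\Gamma^+$. By Lemma 2(a), $s_e(z')\le2$. Put
$$\hat\rho_e'=\rho_e(x^+)-\eta s_e(z')^2,\qquad E_e=H(\hat\rho_e')-T_e(\hat\rho_e').$$
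The function $T_e$ is affine, increasing, and at most $H$. Therefore
$$H(\hat\rho_e')\le(1-\tau)H\big(\rho_e(x)-\eta s_e(z')^2\big)+\tau T_e(\rho_e(\tilde z))+E_e .$$
Let $\tilde\Gamma=\Gamma+\frac\tau{1-\tau}\sum_ey_e\rho_e$. Up to a constant, this is the objective of the second call of Solve. Substitution in (15) gives
$$\begin{aligned}
\Gamma^+(z')&\ge(1-\tau)\Gamma(z')+\tau\sum_ey_e\rho_e(z'-\tilde z)-\sum_eE_e\\
&=(1-\tau)\big[\tilde\Gamma(z')-\tilde\Gamma(\tilde z)+\Gamma(\tilde z)\big]-\sum_eE_e .
\end{aligned} \tag{16}$$
Both calls use the same reference routing, and hence the same norm. Apply Lemma 2(b), Lemma 4, and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ around the exact minimizers. This yields
$$\Gamma(\tilde z)\ge\Gamma^*+\tfrac12\|\tilde z-z\|^2-\zeta,\qquad \tilde\Gamma(z')-\tilde\Gamma(\tilde z)\ge\tfrac12\|z'-\tilde z\|^2-2\zeta. \tag{17}$$

It remains to bound $E_e$. By Lemma 4, both $\hat\rho_e$ and $\hat\rho_e'$ are at most $\rho_e(x)+4\tau$. Between them, (3) and (9) give $H''\le2\kappa\exp(8\kappa\tau)\omega_e\le4\kappa\omega_e$. Furthermore,
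$$\begin{aligned}
|\hat\rho_e'-\hat\rho_e|&\le\tau|\rho_e(\tilde z-z)|+\eta\,|s_e(z')^2-s_e(z)^2|\\
&\le2\tau s_e(\tilde z-z)+4\eta s_e(z'-z)\\
&\le4\tau s_e(\tilde z-z)+2\tau s_e(z'-\tilde z).
\end{aligned}$$
Hence $E_e\le40\kappa\tau^2\omega_e[s_e(\tilde z-z)^2+s_e(z'-\tilde z)^2]$. Since $40\kappa\tau^2=\eta/(10\Lambda)$,
$$\sum_eE_e\le\tfrac25\big(\|\tilde z-z\|^2+\|z'-\tilde z\|^2\big). \tag{18}$$
Combine (16)–(18), using $(1-\tau)/2\ge2/5$. **Q.E.D.**

*Proof of Theorem 1:* Initially $\Gamma^*\ge-F(x)\ge-S^9$. After $J$ stages, Lemma 5 gives
$$\Gamma^*\ge-S^{-13}S^9-3\zeta/\tau\ge-4S^{-4}\ge-\varepsilon F^*/4,$$
where we used $\varepsilon F^*\ge S^{-2}$. Evaluate Γ at $x^*$. Since $\ell(x^*)\le F^*$,
$$F(x)\le(1+\varepsilon/4)F^*+\sum_e\Pi_e(s_e(x^*)). \tag{19}$$
We have $s_e(x^*)\le\rho_e(x^*)\le1$. By Lemma 1(a), (8), and (9), the last sum is at most
$$\eta\sum_e\big[2\rho_e(x^*)+2\kappa H(\rho_e(x))\big]\le2\eta F^*+2\eta\kappa F(x)\le\frac\varepsilon8\big(F^*+F(x)\big).$$
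Thus $(1-\varepsilon/8)F(x)\le(1+3\varepsilon/8)F^*$, which implies $F(x)\le(1+\varepsilon)F^*$.

A sweep takes $M+O(1)$ local iterations. The total is $O((J+\mu)IM)=O(\kappa\varepsilon^{-1/2}\Lambda^{11})$. **Q.E.D.**

*Proof of Corollary 1:* The proof of Theorem 1 used only (2), (3), $\kappa\ge1$, and $\rho_e(x^*)\le1$. We may therefore run the algorithm with another function $H$.

Take $\kappa=8\Lambda/\delta\le\Lambda\sqrt S/2\le S$. Let $H(t)=t$ for $t\le0$ and $H=Q$ on $[0,1-\delta]$. Continue $H$, with a continuous derivative, by $H''=\min\{2\kappa H',2S^3\}$. Then (3) holds. The exact cost and $F$ have the same value and gradient at the given minimizer. That point therefore minimizes $F$, and $F^*\le S/\delta$.

On $[1-\delta,1-\delta/2]$ we have $H''\ge16/\delta^3\ge Q''$. Hence $H\ge Q$ on $[0,1-\delta/2]$. Beyond $1-\delta$, the derivative $H'$ grows at exponential rate $2\kappa$ until it reaches $S^3/\kappa\ge S^2$. Since $\exp(\kappa\delta/2)\ge S^4$, we get $H'(1-3\delta/4)\ge S^2$, and so
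$$H(1-\delta/2)\ge\delta S^2/4>2F^*.$$
The output has $F(x)\le(1+\varepsilon)F^*\le2F^*$. All its utilizations are thus below $1-\delta/2$, and its exact cost is at most $F(x)$. **Q.E.D.**

*Proof of Theorem 2:* Let $l_p=\sum_{e\in p}a_e$ and $l_w=\min_{p\in P_w}l_p$. By (8), $F^*\ge\sum_wr_wl_w$. On $[0,1]$ we have $1\le H'\le3\kappa^3$. An optimal routing uses only paths of least first-derivative length, so $x^*$ puts no flow on a path $p\in P_w$ with $l_p>3\kappa^3l_w$. Delete these paths.

For the remaining paths, with $w(p)$ denoting the OD pair of $p$, define
$$R_e=a_e\sum_{p\ni e}r_{w(p)},\qquad m_p=\frac{2\kappa^3}{r_{w(p)}}\sum_{e\in p}a_eR_e,\qquad \|\Delta\|_m^2=\sum_pm_p\Delta_p^2 . \tag{20}$$
The Cauchy–Schwarz inequality gives $\rho_e(\Delta)^2\le a_eR_e\sum_{p\ni e}\Delta_p^2/r_{w(p)}$. Since $H''\le2\kappa^3$ on the whole line, $F$ has a 1-Lipschitz gradient in the Euclidean norm $\|\cdot\|_m$.

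We use the following result [4, Theorem 10.34]. For a convex function with 1-Lipschitz gradient, minimized over a closed convex set, the accelerated projected gradient method (FISTA) with unit stepsize has error at most $2\|x^0-x^*\|^2/(k+1)^2$ after $k$ steps. In the norm (20), the projection separates over the OD pairs, so each step is one local iteration.

Take $x^0$ to be the projection of the zero vector. Projections are nonexpansive, and $x_p^*\le r_{w(p)}$. Hence
$$\begin{aligned}
\|x^0-x^*\|_m^2\le\|x^*\|_m^2&\le2\kappa^3\sum_eR_e\rho_e(x^*)\le2\kappa^3\sum_eR_e\\
&=2\kappa^3\sum_wr_w\sum_{p\in P_w}l_p\le6\kappa^6KF^*.
\end{aligned}$$
The error is at most $\varepsilon F^*$ once $k\ge4\kappa^3\sqrt{K/\varepsilon}$. **Q.E.D.**

## V. COMPLEXITY OF THE OSA POLICY

Under the OSA policy, the origins act in turn. In that case the paths need not be listed, and in this section all simple paths are admissible.

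Let $z_{oe}$ be the flow from origin $o$ on link $e$. Let $X_o$ be the set of nonnegative single-source flows that deliver the demands of $o$ and put at most the total demand of $o$ on any link. Take $X=\prod_oX_o$ and
$$\rho_e(z)=a_e\sum_oz_{oe},\qquad s_e(z)=a_e\Big(\sum_o|z_{oe}|^q\Big)^{1/q}.$$
A point of $X$ decomposes into paths and cycles, and dropping the cycles does not increase its cost. The optimal value is therefore unchanged. In (2), replace $|P|$ by $|W|$.

Bounds (7)–(10) still hold. Lemmas 1 and 2 use only these bounds, (A), and the fact that $X$ is a compact convex set of nonnegative vectors. They remain valid with $v=\sum_ov_o$, where
$$v_o(\Delta_o)=-\sum_e\Big[a_ey_e\Delta_{oe}+a_e^q\lambda_e\big((z_{oe}+\Delta_{oe})^q-z_{oe}^q\big)\Big].$$

Only the sweep changes. We use a greedy pass of the kind used in [10]. Number the origins $1,2,\dots$ and set $U^0=0$. Origin $o$ chooses $\Delta_o$, with $z_o+\Delta_o\in X_o$, to maximize
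$$v_o(\Delta_o)-B\big(U^{o-1}+\rho(|\Delta_o|)\big)+B(U^{o-1}), \tag{21}$$
and sets $U^o=U^{o-1}+\rho(|\Delta_o|)$. The sweep returns $z+\Delta/2$. One OSA iteration consists of solving (21), which is a single-source flow problem with separable convex costs.

*Lemma 3a:* An OSA sweep decreases Ψ by at least $G/(576\mu^6)$.

*Proof:* Let $V\ge0$ be the sum of the optimal values of (21), and let $U=\rho(|\Delta|)$. Then $v(\Delta)=V+B(U)$. By Lemma 2(c), concavity, and (10), the decrease is at least
$$\tfrac12V+\tfrac14B(U)\ge\tfrac18\big[V+2B(U)\big].$$
Put $\theta=1/(36\mu^5)$, $d^o=\theta\rho(|\Delta_o^\circ|)$, and $d=\sum_od^o$. Origin $o$ could have chosen $\theta\Delta_o^\circ/\mu$. By convexity, its charge $B(U^{o-1}+d^o/\mu)-B(U^{o-1})$ does not decrease when $U^{o-1}$ is replaced by $U+\sum_{i<o}d^i/\mu$. These larger charges telescope, so
$$v(\theta\Delta^\circ/\mu)\le V+B(U+d/\mu)-B(U)\le V+2B(U)+3B(d).$$
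The last step uses $U_e+d_e/\mu\le(1+1/\mu)\max\{U_e,d_e\}$ and (10). Lemma 2(d) now gives
$$V+2B(U)\ge\frac{\theta G}{\mu}-18\mu^4\theta^2G=\frac{G}{72\mu^6}.$$
**Q.E.D.**

*Theorem 3:* Let all simple paths be admissible. Assume (A), and assume (2) with $|W|$ in place of $|P|$. Then algorithm (6) with OSA sweeps reaches cost at most $(1+\varepsilon)D^*$ in $O(n\kappa\varepsilon^{-1/2}\Lambda^9)$ OSA iterations.

*Proof:* Lemma 3a implies (14). The rest of Lemma 4, Lemma 5, and the accuracy argument of Theorem 1 apply unchanged. There are $O((J+\mu)I)$ sweeps, each with at most $n$ iterations. **Q.E.D.**

Under the assumptions of [1], the count is $O(n\varepsilon^{-1/2}\log^9(n/\varepsilon))$, compared with $O(\varepsilon^{-2}n^3h_{\min})$ in [1, Theorem 2]. Our iterations are more expensive, since (21) takes the place of a shortest-path computation.

## VI. LOWER BOUND

We now show that the factor $\kappa\varepsilon^{-1/2}$ is necessary. The proof is an indistinguishability argument, as is usual for local computation [15]. It allows unlimited message sizes, unlimited local computation, and shared random bits.

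*Theorem 4:* Let $7/8\le\rho_{\max}<1$, $\kappa=1/(1-\rho_{\max})$, and $0<\varepsilon\le1/144$. Put $k=\lfloor\kappa/(24\sqrt\varepsilon)\rfloor$. There are two instances on a common network of $O(k)$ nodes with the following properties.

- Capacities equal 1, demands lie in $[1/8,3/4]$, and optimal utilizations are at most $\rho_{\max}$.
- Every OD pair has at most two listed paths, $N_{\max}=3$, and $h_{\min}=2$.
- Any algorithm that uses fewer than $k$ local iterations misses relative accuracy ε on one of the instances with probability at least $1/2$.

This holds both for the cost (1) and for the exact M/M/1 cost.

*Proof:* Let $m=4k$, so that $\kappa\le m\le\kappa/(6\sqrt\varepsilon)$. Take nodes $(i,j)\in\mathbb Z_m\times\mathbb Z_3$, with horizontal links $(i,j)\to(i+1,j)$ and vertical links $(i,j)\to(i,j+1)$. Add a hub joined in both directions to every node. Its links lie on no listed path and serve only to make the diameter 2.

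Each node $(i,j)$ is the origin of two OD pairs, which we assign to column $i$.

- The first sends $1/2$ to $(i+1,j+1)$ over the two 2-hop paths of the grid. Let $x_{ij}$ be its flow on the path that starts horizontally.
- The second sends $\rho_{\max}-1/2+b_i$ over the single vertical link to $(i,j+1)$.

Here $b_0=\sigma/4$, $b_{2k}=-\sigma/4$, and all other $b_i$ vanish. The two instances correspond to $\sigma=\pm1$.

The vertical and horizontal links leaving $(i,j)$ carry, respectively,
$$\rho_{\max}+b_i+x_{i-1,j}-x_{ij}\qquad\text{and}\qquad \tfrac12+x_{ij}-x_{i,j-1}.$$
For every routing, the average flows on the two kinds of link are $\rho_{\max}$ and $1/2$. Every link attains its average if $x_{ij}=1/4+\sigma/8$ for $0\le i<2k$, and $x_{ij}=1/4-\sigma/8$ otherwise. Jensen's inequality shows that, for both costs, the optimum is
$$3m\,[Q(\rho_{\max})+Q(1/2)]=3m\kappa .$$

OD pairs that share a link lie in equal or adjacent columns. After fewer than $k$ iterations, the outputs in columns $k$ and $3k$ are therefore independent of σ, once the random bits are fixed. The same is true of
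$$Z=\tfrac13\sum_j(x_{k,j}-x_{3k,j}).$$
By telescoping, the vertical links in columns $k<i\le3k$ have average flow $\rho_{\max}+d$, where $d=(Z-\sigma/4)/(2k)$. The other half of the vertical links have average flow $\rho_{\max}-d$. For at least one sign σ, we have $|d|\ge1/(2m)$.

On $[\rho_{\max}-1/\kappa,\infty)$ we have $\tilde Q''\ge\kappa^3/4$, and $1/(2m)\le1/\kappa$. The function $\tilde Q(\rho_{\max}+d)+\tilde Q(\rho_{\max}-d)$ increases with $|d|$. Apply Jensen's inequality to each half of the vertical links and to the horizontal links. For that sign,
$$D(x)\ge3m\Big[\kappa+\frac{\kappa^3}{32m^2}\Big]\ge3m\kappa\Big(1+\frac98\varepsilon\Big).$$
The exact cost is no smaller, since $Q\ge\tilde Q$. For every choice of the random bits, the algorithm thus fails on at least one instance. One of the two failure probabilities is at least $1/2$. **Q.E.D.**

## VII. CONCLUSION

For routing over listed paths, with optimal flows within capacity, the worst-case number of local iterations at high load and small ε is $(1-\rho_{\max})^{-1}\varepsilon^{-1/2}$ up to logarithmic factors. With $\rho_{\max}\ge7/8$ fixed and a fixed bound $K\ge2$ on the number of paths per OD pair, Theorems 2 and 4 give exactly $\Theta(\varepsilon^{-1/2})$. The polynomial factors in the diameter and the link sharing in [1] can therefore be avoided, while the slowdown under heavy load cannot. The diameter may still affect the time that one exchange of messages takes.

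These are worst-case results. The constants and the power of Λ in Theorem 1 are large and have not been optimized, so the method of Theorem 2 is the natural one to implement. We leave open the correct power of the logarithm, and whether the AAA bound extends to exponentially many paths given implicitly.

## APPENDIX

*Proof of Lemma 1:* Drop the subscript $e$, and evaluate $H'$ and $H''$ at $\rho(x)-\eta s^2$. Then
$$\Pi'(s)=\eta s\,[2H'+\mu s^{\mu-2}],\qquad \Pi''(s)=2\eta H'-4\eta^2s^2H''+\eta\mu(\mu-1)s^{\mu-2}.$$
Part (a) follows from $\Pi(0)=0$, $0\le H'\le\omega$, and $H''\ge0$.

For (b), suppose first that $s\le2$. Then (9) gives $H'\ge\exp(-8\kappa\eta)\omega\ge\omega/2$. If $s\ge2$, then $\mu s^{\mu-2}\ge S^{12}\ge\omega$. In both cases $\Pi'(s)\ge\eta s\chi(s)/2$.

Let $\tilde\Pi(L)=\Pi(L^{1/q})$, so that $\tilde\Pi'(s^q)=\Pi'(s)/(qs^{q-1})$. This derivative tends to zero as $s\to0$. It is nondecreasing provided that
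$$s\Pi''-(q-1)\Pi'=\eta s\big[2(2-q)H'-4\eta s^2H''+\mu(\mu-q)s^{\mu-2}\big]\ge0 .$$
For $s\le2$, we have $4\eta s^2H''\le32\kappa\eta H'\le2(2-q)H'$. For $s\ge2$, we have $4\eta s^2H''\le S^3s^2\le s^{\mu-2}$. This proves (b).

For (c), take $0<\sigma<1$. A coordinate of $z_\sigma$ that vanishes there vanishes on the whole segment and can be omitted. If no coordinate remains on the link, the claim is trivial. Otherwise put $s=s_e(z_\sigma)$ and $L(\sigma)=s^q$. Hölder's inequality, with sums over the paths on the link, gives
$$\sum_p|\Delta_p|^q\le\Big(\sum_pz_{\sigma,p}^{\,q-2}\Delta_p^2\Big)^{q/2}\Big(\sum_pz_{\sigma,p}^{\,q}\Big)^{1-q/2}.$$
Hence $L''\ge q(q-1)s^{q-2}s_e(\Delta)^2$. Since $\tilde\Pi$ is convex and increasing,
$$\frac{d^2}{d\sigma^2}\tilde\Pi(L)\ge\tilde\Pi'(L)L''\ge(q-1)\frac{\Pi'(s)}{s}\,s_e(\Delta)^2 .$$
Now apply (b) and $q-1=1/\Lambda$. **Q.E.D.**
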